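\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks
\newcommand{\EE}{{\mathbb E}}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\RR}{{\mathbb R}}
\newcommand{\TT}{{\mathbb T}}
\newcommand{\cc}{{\mathcal C}}
\newcommand{\dd}{{\mathcal D}}
\newcommand{\ee}{{\mathcal E}}
\newcommand{\gs}{{\mathcal G}}
\newcommand{\hh}{{\mathcal H}}
\newcommand{\jj}{{\mathcal J}}
\newcommand{\ww}{{\mathcal W}}
\newcommand{\one}{{\mathbf 1}}
\newcommand{\He}{{\mathsf H}}
\newcommand{\Mi}{{\mathsf M}}
\newcommand{\TV}{{\mathrm{TV}}}
\newcommand{\dist}{{\mathrm d}}
\newcommand{\dqed}{{\leavevmode\unskip\penalty9999\hbox{}\nobreak\hfill\quad\hbox{$\diamond$}}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
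\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\title{Jump filtering and asymptotic equivalence for periodic jump-diffusions with unknown characteristics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A scalar jump-diffusion with periodic coefficients and finite-activity jumps is observed $n$ times with step $\Delta\to0$, where $T=n\Delta\to\infty$. The drift, the diffusion coefficient and the state-dependent jump density are all unknown functions. They have H\"older smoothness $s+1$, $s+2$ and $s$ with $s\geq4$, and the last two are bounded away from zero. Put $\rho=(\Delta\log(1/\Delta))^{1/2}$. It is shown that jumps can be added to the sample by a parameter-free randomisation, in such a way that the result asymptotically has the joint law of the sample and the true jumps, if and only if $T\rho^{s+1}\to0$. The sample is asymptotically equivalent in Le Cam's sense to the sample together with the true jumps if and only if the weaker condition $T\rho^{4(s+1)/3}\to0$ holds. When $n\Delta^2$ is bounded away from zero, the latter condition is also necessary and sufficient for uniform local equivalence to three independent white noise models. Their Fisher information is the one conjectured by Jakobsen and S\o rensen for parametric models.
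\end{abstract}

\section{Introduction}
Diffusions with jumps describe quantities that mostly fluctuate gradually but sometimes change abruptly, such as asset prices \cite{merton} and membrane potentials \cite{jahn}. In practice the process is recorded at discrete times. The jumps are then missing data, and much of the statistical theory is concerned with compensating for their absence.

The usual device is to treat an increment as a jump when it exceeds a threshold \cite{mancini}. This idea underlies the contrast functions of \cite{shimizu,ogiharayoshida,amorino} and the filtered likelihood of \cite{gloter}. Nonparametric estimators are studied in, for instance, \cite{bandi,schmisser}. Each of these works analyses particular estimators. Here we ask when the missing jumps can be replaced for all statistical purposes at once.

We consider the model
\begin{equation}\label{sde}
dX_t=a(X_t)\,dt+b(X_t)\,dW_t+\int_{-1/2}^{1/2}w\,\mu(dt,dw),\qquad X_0=0,
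\end{equation}
where $W$ is a standard Wiener process and the jump measure $\mu$ has compensator $\varphi(X_{t-},w)\,dw\,dt$. The functions $a$, $\log b$ and $\log\varphi$ are periodic and unknown, and lie in H\"older balls of order $s+1$, $s+2$ and $s$, where $s\geq4$. The process is observed at times $t_i=i\Delta$, $i=0,\dots,n$, with $\Delta=\Delta_n\to0$ and $T=n\Delta\to\infty$.

Our starting point is the work of Jakobsen and S\o rensen \cite{js} on parametric jump-diffusions. Their conditions for efficiency require an estimating function to separate jumps from continuous movement without error in the limit. They propose jump filtering as a way of carrying methods for continuous diffusions over to models with jumps. They also conjecture that the Fisher information is block diagonal. One block is that of the continuous record for the drift and the jumps, and the other is that of a continuous diffusion \cite{gobet} for the diffusion coefficient. For additive jumps, Ogihara and Uehara \cite{ogiharauehara} proved local asymptotic normality with this information. For a scalar process whose jump density is positive at zero, they assume that $n^{2+\eta}\Delta^3\to0$ for some $\eta>0$.

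Under slower sampling the jumps cannot all be found. A jump smaller than
\[
\rho=(\Delta\log(1/\Delta))^{1/2}
\]
is masked by the Wiener process, and the expected number of such jumps is of order $T\rho$. Moreover, in a nonparametric model the law of the masked jumps is itself unknown.

Our first result determines when the jumps can nevertheless be supplied. A \emph{jump filter} is a parameter-free randomisation that keeps the observations and adds jump times, together with the values just before and after each jump. We call it \emph{exact} if its output has asymptotically, in total variation, the law of the observations and the true jumps. Any procedure designed for known jumps can then be applied to the output. We prove that an exact jump filter exists if and only if
\begin{equation}\label{F}
T\rho^{s+1}\to0 .
\end{equation}
This condition allows the number of masked jumps to grow like a power of $n$.

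Our second result determines when the jumps carry no additional information. The sample is asymptotically equivalent, in Le Cam's sense, to the sample together with the true jumps if and only if
\begin{equation}\label{E}
T\rho^{4(s+1)/3}\to0 .
\end{equation}
Thus there is a range of sampling rates in which no information is lost, although no exact jump filter exists. Condition \eqref{E} also characterises equivalence to the continuous record, uniformly over known diffusion coefficients. When $n\Delta^2$ is bounded away from zero, it characterises uniform local equivalence to three independent white noise models with the information conjectured in \cite{js}. This is a nonparametric form of the conjecture, and \eqref{E} marks the point at which it fails.

Both conditions have a simple explanation. The data determine $\varphi$ at resolution $1/K$, where $K=T^{1/(2s+2)}$. About $K$ cells of this size lie along the line $w=0$, and each has a fraction of order $K\rho$ of its jumps masked. Condition \eqref{F} says that the sum $K\cdot K\rho$ of these fractions tends to zero. Condition \eqref{E} says the same of the sum of their squares, $K(K\rho)^2$.

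Nonparametric asymptotic equivalence begins with \cite{brownlow,nussbaum}. For continuous diffusions with unknown drift and known diffusion coefficient, see \cite{dalalyan,genon}. The closest work with jumps is that of Mariucci. She treats processes with independent increments, with the jumps as a nuisance in \cite{mariucci1} and without a Wiener part in \cite{mariucci2}. The results on discrete sampling in \cite{genon,mariucci1,mariucci2} are sufficient conditions which involve $n\Delta^2\to0$.

Several of our tools are borrowed. The distinction between our two questions is Le Cam's distinction between insufficiency and deficiency \cite{lecam74}. Information lost with missing data is measured by conditioning scores, as in \cite{lecamyang}. The blockwise coupling of likelihoods and the passage from local to global equivalence follow \cite{nussbaum,grama}, with the coupling supplied by a theorem of Zhai \cite{zhai}. Transition densities are represented as in \cite{dacunha}.

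Section~\ref{sec:prelim} introduces the model and the experiments. Section~\ref{sec:filter} treats jump filtering, and Section~\ref{sec:equiv} treats asymptotic equivalence. Section~\ref{sec:proofs} states the main lemmas, derives the theorems from them, and then proves the lemmas. Auxiliary results are collected in Appendix~\ref{app}.

\section{Preliminaries}\label{sec:prelim}
Functions on $\TT=\RR/\mathbb Z$ and $\TT^2$ are identified with periodic functions. We write $\|f\|$ for the $L^2$-norm, put $\|f\|_{1,2}^2=\|f\|^2+\|\nabla f\|^2$, and denote the H\"older norm of order $t$ by $\|f\|_{C^t}$. Generic positive constants $c$ and $C$ depend neither on $n$ nor on the unknown parameter or the initial state. Inequalities are asserted for large $n$.

Fix a smooth even function $\chi$ with $\one_{[-1,1]}\leq\chi\leq\one_{[-2,2]}$. For $k\geq1$, let $P_k$ multiply the Fourier coefficient with index $l$ by $\chi(l/k)$ on $\TT$, and by $\chi(l_1/k)\chi(l_2/k)$ on $\TT^2$. This operator is convolution with a kernel of $L^1$-norm at most $C$. The function $P_kf$ is a trigonometric polynomial of degree at most $2k$ in each variable. We use the inequalities of Jackson and Bernstein,
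\begin{equation}\label{JB}
\|\nabla^j(f-P_kf)\|_\infty\leq Ck^{j-t}\|f\|_{C^t}\quad(j<t),\qquad
\|\nabla g\|_{L^p}\leq Ck\|g\|_{L^p}\quad(p=2,\infty),
\end{equation}
where $g$ is a trigonometric polynomial of degree at most $k$.

Let $\|P-P'\|_\TV=\sup_A|P(A)-P'(A)|$ and $\He^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. Then $\He^2/2\leq\|P-P'\|_\TV\leq\He$. For product measures, $\He^2$ is subadditive and $1-\He^2/2$ is multiplicative.

\subsection{Model}
The parameter of \eqref{sde} is $\theta=(\alpha,\beta,\gamma)=(a,\log b,\log\varphi)$. The following assumption is in force throughout.

\begin{assumption}\label{ass}
For fixed $s\geq4$ and $M>0$, the parameter set $\Theta$ consists of all $\alpha,\beta:\TT\to\RR$ and $\gamma:\TT^2\to\RR$ such that
$\|\alpha\|_{C^{s+1}}\leq M$, $\|\beta\|_{C^{s+2}}\leq M$ and $\|\gamma\|_{C^s}\leq M$.\dqed
\end{assumption}

The process moves as a continuous diffusion and jumps at the bounded rate $\lambda(x)=\int_{-1/2}^{1/2}\varphi(x,w)\,dw$, so its law is well defined. The next lemma is proved in Appendix~\ref{app:exp}.

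\begin{lemma}\label{lem:erg}
The process $X$ modulo $1$ has an invariant density $\pi=\pi_\theta$ with $c\leq\pi\leq C$. From any initial state, the law of $X_t$ modulo $1$ is within $e^{-ct}$ of $\pi$ in total variation.\dqed
\end{lemma}

Summing covariances gives, for any interval $U\subseteq\TT$ and any initial law,
\begin{equation}\label{occ}
\EE\Big(\frac1n\sum_{i=1}^n\one_U(X_{t_{i-1}})-\int_U\pi\Big)^2\leq\frac CT .
\end{equation}
We put
\[
K=T^{1/(2s+2)},\qquad r=K^{-s}\log T=KT^{-1/2}\log T\leq T^{-2/5}\log T .
\]
Then \eqref{F} means $\rho K^2\to0$, and \eqref{E} means $\rho^2K^3\to0$. In particular, \eqref{F} implies \eqref{E}.

\subsection{Experiments}
We compare three experiments.
\begin{itemize}
\item In $\dd_n$ one observes the sample $X_{t_0},\dots,X_{t_n}$.
\item In $\jj_n$ one observes the sample, and also $(\tau,X_{\tau-},X_\tau)$ for every jump time $\tau\leq T$.
\item In $\cc_n$ one observes $(X_t)_{t\leq T}$. This experiment is only considered on the sets $\Theta^\beta\subset\Theta$ where $\beta$ is fixed.
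\end{itemize}
For experiments $\ee=(P_\theta)$ and $\ee'=(P'_\theta)$, the deficiency is $\delta(\ee,\ee')=\inf_F\sup_\theta\|FP_\theta-P'_\theta\|_\TV$, where $F$ ranges over Markov kernels. The Le Cam distance is the larger of $\delta(\ee,\ee')$ and $\delta(\ee',\ee)$. We denote it by $\dist(\ee,\ee';\Theta')$ when the parameter ranges over $\Theta'$.

All our experiments are dominated and have Polish sample spaces. Hence $\delta(\ee,\ee')$ is the largest amount by which a Bayes risk in $\ee$ exceeds the one in $\ee'$, the supremum being over finitely supported priors, finite action sets and losses with values in $[0,1]$; see \cite[Chapters 1 and 2]{lecam86}.

For a nonnegative quadratic form $I$, let $\gs(I)$ be the Gaussian shift experiment with log-likelihood $\eta_h-I(h)/2$. Here, under $h=0$, the process $\eta_h$ is centred Gaussian, linear in $h$, and has variance $I(h)$. The experiments $\gs(I+I')$ and $\gs(I)\otimes\gs(I')$ are equivalent. In particular, $\delta(\gs(I'),\gs(I))=0$ when $I\leq I'$.

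\section{Jump filtering}\label{sec:filter}
Let $P^\dd_\theta$ and $P^\jj_\theta$ be the laws of the data in $\dd_n$ and $\jj_n$.

\begin{definition}
A \emph{jump filter} is a Markov kernel $F_n$ from the sample space of $\dd_n$ to that of $\jj_n$ which does not depend on $\theta$ and leaves $X_{t_0},\dots,X_{t_n}$ unchanged. A sequence of jump filters is \emph{exact} if $\sup_{\theta\in\Theta}\|F_nP^\dd_\theta-P_\theta^\jj\|_\TV\to0$.\dqed
\end{definition}

\begin{theorem}\label{thm:filter}
Suppose that Assumption~\ref{ass} holds, $\Delta\to0$ and $T\to\infty$. An exact sequence of jump filters exists if and only if
\[
n\Delta\,\big(\Delta\log(1/\Delta)\big)^{(s+1)/2}\to0 .
\]
\dqed
\end{theorem}

Consider any estimator, test or confidence set that uses the true jumps. One example is an estimating function for continuous diffusions, summed over the intervals without jumps. When the true jumps are replaced by the output of an exact filter, the distribution of the procedure changes by $o(1)$ in total variation. This holds uniformly over $\Theta$ and over all procedures.

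The filter in the proof draws the jumps in each observation interval from their conditional law given the two endpoints. This law is evaluated at an estimate computed from a distant part of the sample. The necessity part applies to all filters, including every threshold rule.

\section{Asymptotic equivalence and efficiency}\label{sec:equiv}
For $h=(h_\alpha,h_\beta,h_\gamma)$ in the linear span of $\Theta$, we always write
\[
u=(u_1,u_2)=(h_\alpha,\Delta^{-1/2}h_\beta),\qquad v=h_\gamma,\qquad
|h|_0=\max(\|u_1\|_\infty,\|u_2\|_\infty,\|v\|_\infty).
\]
In our parametrisation, the Fisher information conjectured in \cite[Section 4.1]{js} is the quadratic form
\begin{equation}\label{info}
I(h)=T\int_\TT\Big(\frac{u_1(x)^2}{b(x)^2}+2u_2(x)^2+\int_{-1/2}^{1/2}v(x,w)^2\varphi(x,w)\,dw\Big)\pi(x)\,dx .
\end{equation}
Given $\theta_0\in\Theta$ with corresponding $b_0$, $\varphi_0$ and $\pi_0$, let $\ww_n(\theta_0)$ be the experiment of observing
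\begin{align*}
dY_1(x)&=\alpha(x)\,dx+b_0(x)(T\pi_0(x))^{-1/2}\,dW_1(x),\\
dY_2(x)&=\beta(x)\,dx+(2n\pi_0(x))^{-1/2}\,dW_2(x),\\
dY_3(x,w)&=\gamma(x,w)\,dx\,dw+(T\pi_0(x)\varphi_0(x,w))^{-1/2}\,dW_3(x,w),
\end{align*}
with independent Gaussian white noises on $\TT$, $\TT$ and $\TT^2$. This is $\gs(I)$ with $h=\theta-\theta_0$ and $I$ evaluated at $\theta_0$. Define the local parameter sets
\[
\Theta_n(\theta_0)=\{\theta\in\Theta:|\theta-\theta_0|_0\leq r\}.
\]

\begin{theorem}\label{thm:equiv}
Suppose that Assumption~\ref{ass} holds, $\Delta\to0$ and $T\to\infty$. The following statements are equivalent.
\begin{enumerate}[label=(\roman*)]
\item\label{i} $n\Delta\,\big(\Delta\log(1/\Delta)\big)^{2(s+1)/3}\to0$.
\item\label{ii} $\dist(\dd_n,\jj_n;\Theta)\to0$.
\item\label{iii} $\sup_\beta\dist(\dd_n,\cc_n;\Theta^\beta)\to0$.
\end{enumerate}
If, moreover,
\begin{equation}\label{S}
\inf_n n\Delta^2>0,
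\end{equation}
then they are also equivalent to
\begin{enumerate}[label=(\roman*),start=4]
\item\label{iv} $\sup_{\theta_0\in\Theta}\dist(\dd_n,\ww_n(\theta_0);\Theta_n(\theta_0))\to0$.\dqed
\end{enumerate}
\end{theorem}

Under \ref{i} and \eqref{S}, the sample determines a set $\Theta_n(\theta_0)$ that contains the true parameter with probability tending to one; see Lemma~\ref{lem:pilot}. On this set, every decision problem with uniformly bounded loss has asymptotically the same minimax risk as in $\ww_n(\theta_0)$. There the three characteristics are observed separately, with independent errors.

\begin{example}
Let $\Delta=n^{-p}$ with $0<p<1$. The expected number of jumps smaller than $\rho$ tends to zero only when $p>2/3$. An exact jump filter exists precisely when $p>2/(s+3)$. Asymptotic equivalence holds precisely when $p>3/(2s+5)$. For $s=4$, the last two thresholds are $2/7$ and $3/13$.\hfill$\circ$
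\end{example}

\begin{remark}
Periodicity provides uniform ergodicity and an invariant density bounded away from zero. The restriction $s\geq4$ is used in the Gaussian approximation, and is not claimed to be optimal. The necessity of \eqref{F} and \eqref{E} rests on the positivity of $\varphi$ at $w=0$. Both conditions remain necessary when $a=0$ and $b=1$ are known. The kernels that we construct depend on $s$ and $M$, and we make no claim about their computational cost.\hfill$\circ$
\end{remark}

\section{Proofs}\label{sec:proofs}
\subsection{Main Lemmas}
We call an observation interval a \emph{step}. The data of a step are recorded relative to its starting point. Their conditional law given the past then depends only on the starting point modulo $1$. The data of a \emph{block} of consecutive steps consist of its starting point modulo $1$ and the data of its steps.

For the first step, let $D=X_\Delta-X_0$, let $N$ be the number of jumps, and let $\tau_j$ and $w_j$ be their times and sizes. We write $\EE_x$ and $\EE_\pi$ for expectation under $\theta$ when $X_0=x$ and $X_0\sim\pi$. Put
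\begin{align*}
|h|_*&=\sum_{j=0}^3\Delta^{j/2}\|u^{(j)}\|_\infty+\|v\|_\infty+\Delta^{1/2}\|\nabla v\|_\infty,\\
Q(v)&=\rho^2\|v\|_{1,2}^2+\rho\|v(\cdot,0)\|^2,\qquad n_0=\lceil\Delta^{-1}\log^2T\rceil,\qquad\bar K=n^{1/(2s+5)} .
\end{align*}
Under \eqref{E} and \eqref{S},
\begin{equation}\label{scales}
K\leq\bar K\leq CT^{2/(2s+5)}\leq CK^2,\qquad \Delta\bar K^3=(\Delta K^3)^{(2s+2)/(2s+5)}\to0 .
\end{equation}
In that case $\bar K^{-s-1}$, $\Delta^{-1/2}\bar K^{-s-2}=(\bar K/T)^{1/2}$ and $K^{-s}$ are all at most $r$. Applying \eqref{JB} with $k=\bar K$ to $u$, and with $k=K$ to $v$, we get for $h\in\Theta-\Theta$ and $j\leq3$
\begin{equation}\label{interp}
\|u^{(j)}\|_\infty\leq C\bar K^j(|h|_0+r),\qquad\|\nabla v\|_\infty\leq CK(|h|_0+r),\qquad|h|_*\leq C(|h|_0+r).
\end{equation}

In the lemmas, $\ee$ is any of $\dd$, $\jj$ and $\cc$. When $\ee=\cc$, only parameters with a common $\beta$ are considered.

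\begin{lemma}\label{lem:step}
Let $\theta\in\Theta$. There are functions $S_h=S_h^\ee$ of the data of one step, linear in $h$, with $\EE_xS_h=0$ and $S_h^\dd=\EE_x(S_h^\jj\mid D)$, such that
\[
\EE_x|S_h|^p\leq C_p\Delta|h|_*^p\qquad\text{for all }p\geq2 .
\]
If $\theta+h\in\Theta$ and $|h|_*\leq c_p$, the one-step likelihood ratio $L_h$ of $\theta+h$ to $\theta$ satisfies
\[
\EE_x|L_h-1-S_h|^p\leq C_p\Delta|h|_*^{2p}.
\]
\dqed
\end{lemma}

In particular, the one-step Kullback--Leibler divergence is at most $\EE_x(L_h-1)^2\leq C\Delta|h|_*^2$. By the chain rule and Pinsker's inequality, using $\theta$ instead of $\theta+h$ in $l$ given steps changes the law of the data by at most
\begin{equation}\label{switch}
C|h|_*(l\Delta)^{1/2}
\end{equation}
in total variation. The Fisher information of $\ee_n$ at $\theta$ is defined as $I^\ee(h)=n\EE_\pi(S_h^\ee)^2$.

\begin{lemma}\label{lem:gauss}
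Let $\theta_0\in\Theta$. Let $\hh\subseteq\Theta-\theta_0$ lie in a linear space of dimension at most $T^{1/3}$, and suppose that $|h|_*\leq Cr$ on $\hh$. Let the initial state be $0$, or have the invariant law of the true parameter. Then the Le Cam distance between $\ee_n$ on $\theta_0+\hh$ and $\gs(I^\ee)$ on $\hh$ tends to zero, uniformly in $\theta_0$ and $\hh$. Here $I^\ee$ is evaluated at $\theta_0$.\dqed
\end{lemma}

This lemma requires no relation between $\Delta\to0$ and $T\to\infty$.

\begin{lemma}\label{lem:info}
We have $I^\cc=I$. If $u$ and $v$ are trigonometric polynomials of degree at most $1/\rho$, then for $\ee=\dd,\jj$,
\[
|I^\ee(h)-I(h)|\leq CT\big\{\Delta^{1/2}\big(\|u\|\,\|u\|_{1,2}+\|v\|^2\big)+Q(v)\big\}.
\]
\dqed
\end{lemma}

\begin{lemma}\label{lem:local}
Suppose that \eqref{E} and \eqref{S} hold. For both initial laws of Lemma~\ref{lem:gauss}, we have $\dist(\ee_n,\ww_n(\theta_0);\Theta_n(\theta_0))\to0$, uniformly in $\theta_0\in\Theta$.\dqed
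\end{lemma}

\begin{lemma}\label{lem:pilot}
Suppose that \eqref{E} and \eqref{S} hold. There is an estimator $\tilde\theta$, based on the sample and taking countably many values in $\Theta$, such that $\PP_\theta(|\tilde\theta-\theta|_0>r)\to0$, uniformly in $\theta$ and the initial law.\dqed
\end{lemma}

Let $\Mi_\theta$ be the conditional law of the $\jj$-data of one step given $(X_0,D)$.

\begin{lemma}\label{lem:missing}
Let $\theta,\theta+h\in\Theta$ with $\Delta^{1/2}|h|_*+\|v\|_\infty\leq c$, and let $1\leq k\leq1/(2\rho)$. Then
\begin{align*}
\EE_x\He^2(\Mi_\theta,\Mi_{\theta+h})&\leq C\Delta\big\{\Delta|h|_*^2+\|v\|_\infty^2\big\},\\
\EE_\pi\He^2(\Mi_\theta,\Mi_{\theta+h})&\leq C\Delta\big\{\Delta|h|_*^2+Q(P_kv)+\|v-P_kv\|_\infty^2\big\}.
\end{align*}
\dqed
\end{lemma}

\subsection{Proofs of Main Theorems}
Both lower bounds use the following functions. Let $\chi_1$ be smooth, supported in $(0,1)$, and equal to $1$ on $[1/4,3/4]$. Let $\chi_2$ be smooth, supported in $(-1/2,1/2)$, and equal to $1$ near $0$, with $\int\chi_2=0$. Suppose that $|\chi_1|,|\chi_2|\leq1$. For an integer $k\leq K$ and $\omega\in\{-1,1\}^k$, define on $[0,1]\times[-1/2,1/2]$
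\begin{equation}\label{bumps}
f_j(x,w)=\chi_1(kx-j)\chi_2(kw),\qquad f_\omega=\epsilon\sum_{j=0}^{k-1}\omega_jf_j,\qquad\epsilon=c_1kT^{-1/2},
\end{equation}
and extend periodically. The $C^s$-norms of $f_\omega$ and $\log(1+f_\omega)$ are at most $C\epsilon k^s\leq Cc_1$. This is less than $M$ when the constant $c_1$ is small.

In the sufficiency proofs we may treat sequences with $n\Delta^2\geq1$ and with $n\Delta^2<1$ separately. In the second case we use the subsample with step
\begin{equation}\label{sub}
\Delta'=\lceil(T\Delta)^{-1}\rceil\Delta\in[1/T,2/T].
\end{equation}
It satisfies \eqref{S}, and it satisfies \eqref{F} because $K^2\leq T^{1/5}$.

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:filter}}]
\emph{Sufficiency.} Assume \eqref{F} and put $k=K^{4/3}$. Then $k\rho\to0$. By \eqref{JB} and $s\geq4$, we have $T\|v-P_kv\|_\infty^2\to0$ uniformly for $h\in\Theta-\Theta$.

We first construct, from any $\lfloor n/3\rfloor$ consecutive steps, a randomised estimator $\hat\theta$ with countably many values in $\Theta$, such that $h=\hat\theta-\theta$ satisfies
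\begin{equation}\label{good}
T\Delta|h|_*^2+\|v\|_\infty^2\log^2T+TQ(P_kv)\longrightarrow0
\end{equation}
in probability, uniformly in $\theta$. For fixed $h$ and $T$, the left-hand side increases with $\Delta$. By passing to the subsample \eqref{sub}, we may therefore assume \eqref{S} in this construction.

Take two blocks of $n'=\lfloor n/10\rfloor$ steps, each preceded by a gap of at least $n/20$ steps. By Lemma~\ref{lem:erg} they are independent and stationary, up to an error $o(1)$ in total variation. Compute $\tilde\theta$ of Lemma~\ref{lem:pilot} from the first block. Given $\tilde\theta=\theta_0$, use Lemma~\ref{lem:local} to transform the second block into an observation from $\ww_{n'}(\theta_0)$. The error is $o(1)$ when $\theta\in\Theta_{n'}(\theta_0)$.

In the white noise model, let $\check\gamma=P_K(dY_3)$. Its pointwise variance is at most $CK^2/T$, and that of its gradient is at most $CK^4/T$. By \eqref{JB}, the squares of $(P_K-P_k)\gamma$ and of its gradient obey the same bounds. Hence
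\[
T\,\EE\,Q(\check\gamma-P_k\gamma)\leq C(\rho^2K^4+\rho K^2)\to0 .
\]
Choose $\hat\theta$ in a countable dense subset of $\Theta_{n'}(\theta_0)$ so that $Q(\check\gamma-P_k\hat\gamma)$ is within $T^{-2}$ of its infimum. Since $Q^{1/2}$ is a seminorm, the last term of \eqref{good} tends to zero. By \eqref{interp}, $|h|_*\leq Cr$ with probability tending to one. As $T\Delta r^2=\Delta K^2\log^2T\to0$, we obtain \eqref{good}.

Given the sample, the $\jj$-data of the steps are independent with laws $\Mi_\theta$. The filter draws them independently from $\Mi_{\hat\theta}$. For the first half of the steps it uses the estimator from the last third of the sample. For the second half it uses the estimator from the first third. Let $\He_i$ be the Hellinger distance between $\Mi_\theta$ and $\Mi_{\hat\theta}$ in step $i$. Then
\[
\|F_nP_\theta^\dd-P_\theta^\jj\|_\TV\leq\EE\min\Big\{1,\Big(\sum_i\He_i^2\Big)^{1/2}\Big\}.
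\]
Consider one half. By Lemma~\ref{lem:erg}, up to an error $o(1)$ in total variation, it is independent of the estimator used for it, and its part after step $n_0$ is stationary. Condition on the estimator. Apply the first bound of Lemma~\ref{lem:missing} to the steps $i\leq n_0$, and the second to the remaining steps. By \eqref{good} and Markov's inequality, $\sum_i\He_i^2\to0$ in probability, uniformly in $\theta$. So the filter is exact.

\medskip
\emph{Necessity.} Suppose that \eqref{F} fails. Along a subsequence there are integers $k\leq K$ with $c\leq\rho k^2\leq C$. Then $k\to\infty$ and $k\rho\to0$. Consider the parameters $a=0$, $b=1$, $\varphi_\omega=1+f_\omega$. For all of them the jump times form a Poisson process of rate one.

Given $X_0=x$, let $p_0(y)$ and $p_+^\omega(x,y)$ be the densities of $D$ on the events $\{N=0\}$ and $\{N\geq1\}$. The first is $e^{-\Delta}$ times the centred normal density with variance $\Delta$. For $|y|\leq\rho$,
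\begin{equation}\label{mask}
p_0(y)\geq c,\qquad c\Delta\leq p_+^\omega(x,y)\leq C\Delta .
\end{equation}
Let $U_j=\{x:kx-j\in[3/8,5/8]\}$. Suppose that $x\in U_j$, $|y|\leq\rho$, $\omega_j=1$ and $\omega_j'=-1$. The event $\{N=1\}$ contributes
\[
\Delta e^{-\Delta}\,\EE\big[(f_\omega-f_{\omega'})(x+W_\tau,y-W_\Delta);\ |y-W_\Delta|\leq1/2\big]=(2+o(1))\Delta\epsilon
\]
to $p_+^\omega-p_+^{\omega'}$, where $\tau$ is uniform on $[0,\Delta]$. On $\{N=l\}$, the likelihood ratio with respect to $\varphi=1$ lies between $(1-\epsilon)^l$ and $(1+\epsilon)^l$. Under $\varphi=1$, the density of $D$ on this event is at most $\Delta^l/l!$. So $\{N\geq2\}$ contributes $O(\Delta^2\epsilon)$, and $p_+^\omega-p_+^{\omega'}\geq\Delta\epsilon$. The conditional probability of a jump is $p^\omega_+/(p_0+p^\omega_+)$. Comparing the square roots of these probabilities and using \eqref{mask}, we find
\[
\He^2(\Mi_\omega,\Mi_{\omega'})\geq c\epsilon^2\Delta/p_0(y).
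\]
Let $\Mi^n_\omega$ be the conditional law of all the $\jj$-data given the sample, and put $D_i=X_{t_i}-X_{t_{i-1}}$. It follows that, for all $\omega$ and $\omega'$,
\begin{equation}\label{sep}
\|\Mi^n_\omega-\Mi^n_{\omega'}\|_\TV\geq1-\exp\Big(-c\epsilon^2\sum_{j:\,\omega_j\neq\omega_j'}\Xi_j\Big),\qquad
\Xi_j=\sum_{i=1}^n\one_{U_j}(X_{t_{i-1}})\frac{\Delta\one_{\{|D_i|\leq\rho\}}}{p_0(D_i)} .
\end{equation}
The terms of $\Xi_j$ are at most $C\Delta$. Their conditional means are of exact order $\Delta\rho$ when $X_{t_{i-1}}\in U_j$. The martingale part of $\Xi_j$ therefore has variance at most $CT\Delta\rho=o((T\rho/k)^2)$. By \eqref{occ} and $k^2/T\to0$, the event $\Xi_j\geq cT\rho/k$ has probability tending to one, uniformly in $j$ and $\omega$. On this event $\epsilon^2\Xi_j\geq c/k$.

Now draw $\omega$ uniformly, and draw the sample under $\omega$. Then draw $\omega'$ from the posterior distribution given the sample, conditionally independently of $\omega$. Changing one coordinate of $\omega$ changes the law of the whole path by a Kullback--Leibler divergence of at most
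\[
C\epsilon^2k^{-1}\int_0^T\PP\big(X_t\in[j/k,(j+1)/k]\ \mathrm{mod}\ 1\big)\,dt\leq C\epsilon^2T/k^2=Cc_1^2 .
\]
For small $c_1$, any guess of $\omega_j$ is thus wrong with probability at least $1/4$. In particular $\PP(\omega_j'\neq\omega_j)\geq1/4$. The expected number of indices $j$ with $\omega_j\neq\omega_j'$ and $\epsilon^2\Xi_j\geq c/k$ is then at least $k/5$. So with probability at least $1/10$ there are at least $k/10$ of them, and \eqref{sep} gives $\EE\|\Mi_\omega^n-\Mi^n_{\omega'}\|_\TV\geq c$.

A filter $F_n$ preserves the sample. Its error, averaged over $\omega$, is therefore $\EE\|F_n-\Mi^n_\omega\|_\TV$. The sample has the same joint law with $\omega'$ as with $\omega$, so this also equals $\EE\|F_n-\Mi^n_{\omega'}\|_\TV$. By the triangle inequality the error is at least $c/2$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:equiv}}]
\emph{Sufficiency.} Assume \ref{i}, which is \eqref{E}, and first suppose that \eqref{S} holds. Then \ref{iv} follows from Lemma~\ref{lem:local}.

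Put $n'=\lfloor(n-n_0)/2\rfloor$, and consider the blocks formed by the first and the last $n'$ steps. Let $\ee^0$ and $\ee^\pi$ be the experiments with $n'$ steps, started at $0$ and from the invariant law. By Lemma~\ref{lem:erg}, the law of the two blocks is within $o(1)$ of that in $\ee^0\otimes\ee^\pi$.

In $\dd^0\otimes\dd^\pi$, compute $\tilde\theta$ of Lemma~\ref{lem:pilot} from the first factor. Given $\tilde\theta=\theta_0$, apply to the second factor a kernel into $\jj^\pi$ with error $o(1)$ on $\Theta_{n'}(\theta_0)$. Such kernels exist by Lemma~\ref{lem:local}. This gives $\delta(\dd^0\otimes\dd^\pi,\dd^0\otimes\jj^\pi)\to0$. Exchanging the roles of the factors gives $\delta(\dd^0\otimes\jj^\pi,\jj^0\otimes\jj^\pi)\to0$.

It remains to fill the gap between the blocks. Modify $\jj_n$ by generating the steps in the gap with the parameter $\tilde\theta$ computed from the first block. By Lemma~\ref{lem:pilot}, \eqref{interp} and \eqref{switch}, the law changes by at most $Cr\log T+o(1)$. In the modified experiment, the conditional law of the gap given the two blocks does not depend on $\theta$. Hence $\delta(\jj^0\otimes\jj^\pi,\jj_n)\to0$. Since $\delta(\jj_n,\dd_n)=0$, this proves \ref{ii}. The same argument proves \ref{iii}, once the second component of $\tilde\theta$ is replaced by the known $\beta$.

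Now suppose that $n\Delta^2<1$. Then \eqref{F} holds, and Theorem~\ref{thm:filter} gives \ref{ii}. For \ref{iii}, apply the result just proved to the subsample \eqref{sub}. This yields a path up to a time within $\Delta'$ of $T$. Continue it using $\alpha=\gamma=0$. By Girsanov's theorem the additional error is $O(\sqrt{\Delta'})$.

\medskip
\emph{Necessity.} Suppose that \ref{i} fails. Along a subsequence there are integers $k\leq K$ with $c\leq\rho^2k^3\leq C$. Take $\theta_0=0$ and $\hh=\{(0,0,f_\omega)\}_\omega$, with $f_\omega$ from \eqref{bumps}. These parameters lie in $\Theta_n(0)$ and have $\beta=0$, and Lemma~\ref{lem:gauss} applies to them.

Let $h=(0,0,v)$ with $v$ in the span of the $f_j$. Since $\int v(x,w)\,dw=0$, formula \eqref{score} gives $S^\jj_h=\sum_{j\leq N}v(X_{\tau_j-},w_j)$, which is a compensated sum. As $\pi=1$, we get $I^\jj(h)=I^\cc(h)=I(h)=T\|v\|^2$. It is therefore enough to show that $\delta(\gs(I^\dd),\gs(I))$ on $\hh$ does not tend to zero.

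As in \eqref{mask}, $\PP(N=0\mid X_0,D)\geq1/2$ when $|D|\leq\rho$. Every square integrable $S$ satisfies $\operatorname{Var}S\geq\PP(S=0)\,\EE S^2$, by the Cauchy--Schwarz inequality. Hence
\begin{align*}
I(h)-I^\dd(h)&=n\EE_\pi\operatorname{Var}(S^\jj_h\mid X_0,D)
\geq\frac n2\,\EE_\pi\big[(S^\jj_h)^2;\ N=1,\ |w_1|\leq\rho/2,\ |W_\Delta|\leq\rho/2\big]\\
&\geq cT\int_\TT\int_{|w|\leq\rho/2}v^2\,dw\,dx\geq ck\rho\,I(h)\geq c_2k^{-1/2}I(h).
\end{align*}
Here we used that $X_{\tau_1-}$ modulo $1$ is uniform given $W$ and the jumps, that $k\rho\to0$, and that $\chi_2=1$ near zero. Thus $\gs(I^\dd)$ is less informative than $\gs((1-c_2k^{-1/2})I)$.

On $\hh$, the experiment $\gs(tI)$ amounts to observing $c_3\sqrt t\,\omega_j$, $j=0,\dots,k-1$, with independent standard normal errors, where $c_3=c_1\|\chi_1\|\,\|\chi_2\|$. Give $\omega$ the uniform prior, and let $\Phi$ be the standard normal distribution function. Let the loss be $1$ if more than $k\Phi(-c_3)$ coordinates are guessed wrongly, and $0$ otherwise. The coordinates are independent under the posterior, so the signs of the observations form a Bayes rule. Its number of errors is binomial with parameters $k$ and $\Phi(-c_3\sqrt t)$. By the central limit theorem, the Bayes risk tends to $1/2$ for $t=1$, and to a strictly larger limit for $t=1-c_2k^{-1/2}$. So \ref{ii}, \ref{iii} and \ref{iv} all fail.
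\end{proof}

\subsection{Proofs of Main Lemmas}
We use the notation of Appendix~\ref{app:exp}.

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:step}}]
For $\jj$, let $S_h$ be the derivative \eqref{score} of the log-density. Put $Y=N+\Delta^{1/2}Z$. By Lemma~\ref{lem:sigma}, the first two derivatives of the log-density in the direction $h$ are bounded by $C|h|_*Y$ and $C|h|_*^2Y$ throughout the convex set $\Theta$. Taylor's formula gives
\[
|L_h-1-S_h|\leq C|h|_*^2(Y+Y^2)e^{C|h|_*Y}.
\]
Since $Y\leq2Z$, and $Y=\Delta^{1/2}Z$ when $N=0$, \eqref{Zmom} shows that $\EE_xY^pe^{cY}\leq C_p\Delta$ for $p\geq2$. Both moment bounds follow. The same estimates, with a larger $M$, justify differentiation under the integral sign. For bounded functions $g$ of the data this gives
\begin{equation}\label{deriv}
\frac d{dt}\EE_x^{\theta+th}g\Big|_{t=0}=\EE_x(gS_h),
\end{equation}
and in particular $\EE_xS_h=0$. For $\dd$, condition on $D$ and use Jensen's inequality.

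For $\cc$, Girsanov's theorem gives $\log L_h=S_h+O(\Delta|h|_*^2)$ with
\begin{equation}\label{girs}
S_h=\int_0^\Delta\frac{u_1}{b}(X_t)\,dW_t+\int_0^\Delta\!\!\int v(X_{t-},w)\,\tilde\mu(dt,dw),
\end{equation}
where $\tilde\mu$ is the compensated jump measure. Hence $|L_h-1-S_h|\leq(S_h^2+C\Delta|h|_*^2)e^{|S_h|}$. The first integral in \eqref{girs} has Gaussian tails at scale $C\Delta^{1/2}|h|_*$. The second is at most $(N+C\Delta)|h|_*$ in absolute value. Bounding $|S_h|$ by twice the larger of the two gives the result.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:gauss}}]
\emph{Independent blocks.} Run $n_0$ steps from a common point under $\theta_0+h$ and under $\theta_0$. By Lemma~\ref{lem:erg} and \eqref{switch}, the two invariant laws are within $o(1)$ of each other. So we may assume that the initial law does not depend on $h$. Put
\[
m_1=\lceil Tr^2\rceil,\qquad m_2=\lceil(Tr^4\log^3T)^{-1}\rceil,\qquad l=\lfloor n/(m_1m_2)\rfloor-n_0 .
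\]
Then $T^{1/2}\leq m_2\leq T$, and
\begin{equation}\label{blocks}
1\leq l\Delta\leq\frac1{m_2r^2},\qquad(n-m_1m_2l)\Delta r^2\leq\frac C{\log T},\qquad\frac{m_1}{m_2}\leq CT^{-2/5}\log^9T .
\end{equation}
Select $m_1m_2$ blocks of $l$ steps, each preceded by a gap of $n_0$ steps. Generate all steps outside the blocks with the parameter $\theta_0$. By \eqref{switch} and \eqref{blocks}, the laws change by $o(1)$. The blocks are now sufficient, because the likelihood ratio depends only on them. By Lemma~\ref{lem:erg}, their law is within $m_1m_2e^{-c\log^2T}$ of that of independent blocks started from $\pi_{\theta_0}$.

We work with these independent blocks, arranged in $m_1$ groups of $m_2$. Expectations are under $\theta_0$. A term is called negligible if it is $O(T^{-q})$ for every $q$.

\emph{The likelihood of a group.} Let $\Lambda_h=\prod_{i\leq l}L_{h,i}$ be the likelihood ratio of a block. Put $\xi_h=\sum_{i\leq l}S_{h,i}$ and $\zeta_h=\Lambda_h-1-\xi_h$. Lemma~\ref{lem:step} gives $\EE_xL_h^p\leq1+C_p\Delta r^2$. By \eqref{blocks}, the likelihood ratio of a group, and of each initial part of it, has bounded moments of every order.

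Suppose that martingale differences $e_1,\dots,e_l$ have conditional absolute moments of order $q=2,p$ at most $C\Delta|A_i|^q$, with $A_i$ predictable. Since $l\Delta\geq1$, Rosenthal's inequality \cite[Theorem 2.12]{hall} gives
\[
\Big\|\sum_ie_i\Big\|_{L^p}\leq C_p(l\Delta)^{1/2}\max_i\|A_i\|_{L^p}.
\]
Let $\Lambda_h^{(i)}$ denote the partial products. Apply this bound in turn to $\xi_h$, to the martingale $\Lambda_h^{(i)}-1$, and to
\[
\zeta_h=\sum_i(\Lambda^{(i-1)}_h-1)(L_{h,i}-1)+\sum_i(L_{h,i}-1-S_{h,i}).
\]
As $r\leq r(l\Delta)^{1/2}\leq m_2^{-1/2}$, we obtain
\[
\|\xi_h\|_{L^p}+\|\Lambda_h-1\|_{L^p}\leq C_pm_2^{-1/2},\qquad\|\zeta_h\|_{L^p}\leq C_pm_2^{-1}.
\]
Index the blocks of a group by $j$, and let $\ell_h=\sum_j\log\Lambda_{h,j}$. The event $E_h=\{\max_j|\Lambda_{h,j}-1|\leq1/2\}$ fails with negligible probability. On $E_h$,
\[
\ell_h-\sum_j\xi_{h,j}+\frac{m_2}2\EE\xi_h^2
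=\sum_j\zeta_{h,j}-\frac12\sum_j(\xi_{h,j}^2-\EE\xi_h^2)+O\Big(\sum_j\big(|\xi_{h,j}\zeta_{h,j}|+\zeta_{h,j}^2+|\Lambda_{h,j}-1|^3\big)\Big).
\]
The first two sums on the right have independent centred terms. So the right-hand side has second moment at most $C/m_2$.

\emph{Coupling.} Fix a finitely supported prior $\nu$ on $\hh$. By linearity, the random vector $\xi=(\xi_h)_h$ lies in a subspace of $L^2(\nu)$ of dimension at most $T^{1/3}$. Its norm has $p$th moment at most $C_pm_2^{-p/2}$. Write $\xi=\xi'+\xi''$, where $\xi'$ is obtained by truncating at norm $T^{0.01}m_2^{-1/2}$ and centring. Then $m_2\EE\|\xi''\|^2_{L^2(\nu)}$ is negligible.

Apply Lemma~\ref{lem:zhai} to the $m_2$ copies of $\xi'$. Complete the resulting Gaussian vector to a Gaussian pair with $m_2$ times the covariance of $(\xi',\xi'')$, and let $\eta$ be the sum of the pair. It has the covariance of $\sum_j\xi_j$, and
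\[
\int\EE\Big(\sum_j\xi_{h,j}-\eta_h\Big)^2\nu(dh)\leq CT^{1/3+0.03}/m_2 .
\]
Put $\ell_h'=\eta_h-\EE\eta_h^2/2$. Both $e^{\ell_h}$ and $e^{\ell_h'}$ have bounded moments of all orders. The event that $E_h$ fails, or that one of them exceeds $T^{0.01}$, therefore contributes a negligible amount to $\EE(e^{\ell_h/2}-e^{\ell_h'/2})^2$. Outside this event, $(e^{\ell_h/2}-e^{\ell'_h/2})^2\leq T^{0.01}(\ell_h-\ell_h')^2$. Thus
\[
\int\EE(e^{\ell_h/2}-e^{\ell_h'/2})^2\,\nu(dh)\leq CT^{1/3+0.04}/m_2 .
\]
Couple the groups independently. Let $\bar L_h$ and $\bar L_h'$ be the products of $e^{\ell_h}$ and $e^{\ell_h'}$ over the groups. Subadditivity of $\He^2$ and \eqref{blocks} give
\[
\int\EE|\bar L_h-\bar L'_h|\,\nu(dh)\leq C\big(T^{1/3+0.04}m_1/m_2\big)^{1/2}\to0,
\]
uniformly in $\nu$. For a loss $\mathcal L$ with values in $[0,1]$, the Bayes risk is $\EE\min_d\int\mathcal L(h,d)\bar L_h\,\nu(dh)$, and likewise for $\bar L'$. So the Bayes risks of the two experiments differ by $o(1)$ uniformly, and their Le Cam distance tends to zero.

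Finally, $\bar L'$ is the likelihood process of $\gs(tI^\ee)$ with $t=m_1m_2l/n$. By \eqref{blocks}, $(1-t)I^\ee\leq C/\log T$ on $\hh$. The factor $\gs((1-t)I^\ee)$ can therefore be simulated under $h=0$ with error $o(1)$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:info}}]
The identity $I^\cc=I$ follows from \eqref{girs}. Write $S=S_h^\jj=S^c+S^d$ as in \eqref{score}, and put $A^2=\|u\|\,\|u\|_{1,2}+\|v\|^2$. We have $\|u\|_\infty\leq CA$. Since $v$ has at most $C/\Delta$ Fourier coefficients, $\|v\|_\infty\leq C\Delta^{-1/2}\|v\|$. By \eqref{Vdot} and Bernstein's inequality, $\|\dot V\|_\infty\leq C\Delta^{-1/2}A$. Lemma~\ref{lem:sigma} now gives
\begin{equation}\label{Sc}
|\sigma_t(x,y)|\leq C\Delta^{1/2}A\big(1+(y-x)^2/t\big),\qquad|S^c|\leq C\Delta^{1/2}AZ .
\end{equation}
By \eqref{sharp}, \eqref{Vdot} and Bernstein's inequality, the function $e$ in Lemma~\ref{lem:sigma} satisfies $\|e\|\leq C(\|u\|_{1,2}+\|v\|)$. Hence $\|u\|\,\|e\|+\Delta^{1/2}\|e\|^2\leq CA^2$.

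On $\{N=0\}$ we have $S=\sigma_\Delta(X_0,X_\Delta)$. By \eqref{expand}, \eqref{normal} and $\pi\leq C$,
\[
\EE_\pi[S^2;N=0]=\Delta\int_\TT\big(u_1^2/b^2+2u_2^2\big)\pi\,dx+O(\Delta^{3/2}A^2).
\]
By \eqref{Sc} and \eqref{Zmom}, the variable $S^c\one_{\{N\geq1\}}$ has $L^2$-norm at most $C\Delta A$. So does the compensator of $S^d$. The compensated sum has variance $\Delta\iint v^2\varphi\pi\leq C\Delta A^2$. Thus
\[
\EE_\pi[S^2;N\geq1]=\Delta\iint v^2\varphi\pi\,dw\,dx+O(\Delta^{3/2}A^2).
\]
This proves $|I^\jj-I|\leq CT\Delta^{1/2}A^2$.

Next, $0\leq I^\jj(h)-I^\dd(h)\leq n\EE_\pi(S-\tilde S)^2$ for every function $\tilde S$ of $(X_0,D)$. Take
\[
\tilde S=\sigma_\Delta(X_0,X_\Delta)\one_{\{|D|\leq\kappa\rho\}}+v(X_0,D)\one_{\{|D|>\kappa\rho\}} .
\]
Then $S-\tilde S=\psi_v+(S^c-\sigma_\Delta\one_{\{|D|\leq\kappa\rho\}})$, with $\psi_v$ as in Lemma~\ref{lem:psi}. The term in brackets vanishes on $\Omega_1$, and by \eqref{Sc} it is at most $C\Delta^{1/2}A(Z+\log(1/\Delta))$ in absolute value. By \eqref{bad}, its second moment is at most $C\Delta^2\log^2(1/\Delta)A^2\leq C\Delta^{3/2}A^2$. Lemma~\ref{lem:psi} completes the proof.
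\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:local}}]
Put $k_1=\bar K^{6/5}$ and $k_2=K^{4/3}$. By \eqref{E} and \eqref{scales}, $\rho k_1\to0$ and $\rho k_2\leq K^{-1/6}$. For $h\in\Theta_n(\theta_0)-\theta_0$, let $\tilde h$ be obtained by applying $P_{k_1}$ to $u$ and $P_{k_2}$ to $v$. By \eqref{JB},
\[
T|h-\tilde h|_*^2\leq C\big(Tk_1^{-2s-2}+nk_1^{-2s-4}+Tk_2^{-2s}\big)\to0 .
\]
The parameter $\theta_0+\tilde h$ satisfies Assumption~\ref{ass} with $CM$ in place of $M$, so the preceding lemmas apply to it. By \eqref{switch}, replacing $h$ by $\tilde h$ changes the laws in $\ee_n$ by $o(1)$. The same holds in $\ww_n(\theta_0)$, since $I(h-\tilde h)\to0$.

The $\tilde h$ lie in a space of trigonometric polynomials of dimension at most $C(k_1+k_2^2)\leq T^{1/3}$. By \eqref{interp}, $|\tilde h|_*\leq Cr$. In view of Lemma~\ref{lem:gauss}, it remains to compare $\gs(I^\ee)$ and $\gs(I)$ on the set of the $\tilde h$. We now drop the tilde.

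For a function $f$, write $f_{[0]}=P_1f$ and $f_{[j]}=(P_{2^j}-P_{2^{j-1}})f$ for $j\geq1$. By Parseval's identity, $\|f\|^2$ is comparable to $\sum_j\|f_{[j]}\|^2$, and $\|f\|_{1,2}^2\leq C\sum_j4^j\|f_{[j]}\|^2$. By \eqref{JB}, $\|f_{[j]}\|_\infty\leq C2^{-jt}\|f\|_{C^t}$. With $z_j=1+(j-\log_2K)^2$, the Cauchy--Schwarz inequality gives
\[
\|v_{[j]}(\cdot,0)\|^2\leq C2^j\|v_{[j]}\|^2,\qquad\|v(\cdot,0)\|^2\leq C\sum_jz_j\|v_{[j]}(\cdot,0)\|^2 .
\]
Moreover, $\|u\|\,\|u\|_{1,2}\leq\bar K\|u\|^2+\bar K^{-1}\|u\|_{1,2}^2$ and $I(h)\geq cT(\|u\|^2+\|v\|^2)$.

By Lemma~\ref{lem:info}, we can therefore apply Lemma~\ref{lem:compare} with the following three families of linear maps. The other entries of the table are given up to constant factors.
\[
\renewcommand{\arraystretch}{1.4}
\begin{array}{c|c|c|c}
B_jh&d_j&\epsilon_j&\text{bound on }\|B_jh\|^2\\\hline
cT^{1/2}u_{[j]}&2^j&\Delta^{1/2}(\bar K+4^j/\bar K)&\bar K(\bar K/2^j)^{2s+2}\ \text{ if }2^j\geq\bar K\\
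cT^{1/2}v_{[j]}&4^j&\Delta^{1/2}+\rho^24^j&K^2(K/2^j)^{2s}\\
c(T2^{-j})^{1/2}v_{[j]}(\cdot,0)&2^j&\rho2^jz_j&K(K/2^j)^{2s+1}
\end{array}
\]
Only $2^j\leq4k_1$ occurs in the first row, and only $2^j\leq4k_2$ in the other two. Hence $\max_j\epsilon_j\to0$. In Lemma~\ref{lem:compare}, use the dimension $d_j$ for $2^j\leq\bar K$ in the first row and for $2^j\leq K$ in the other two. Use the last column otherwise. Summing over $j$, the squared Le Cam distance is at most
\[
C\big(\Delta\bar K^3+\Delta K^2+\rho^4K^6+\rho^2K^3\big)\to0 .\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:pilot}}]
We use a minimum distance estimator in the spirit of \cite{yatracos}, built from martingale estimating functions. Let $c_0$ be a small constant. Partition $\TT$ into intervals $U$ of equal length about $c_0/\bar K$. Pair each of them with the two functions
\[
g(D)=\Delta^{1/2}\sin(\Delta^{-1/2}D),\qquad g(D)=-\Delta^{1/2}\cos(\Delta^{-1/2}D),
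\]
and put $m_g=1$. Also partition $\TT\times[-1/2,1/2]$ into equal squares $U\times U'$ of side about $c_0/K$, with $w=0$ as a grid line. For each square not touching this line, pair $U$ with $g=\one_{U'}$, and put $m_g=|U'|$. There are $O(K^2)$ pairs, and each has $|U|m_g\geq cK^{-2}$.

Since $\rho K\to0$, an increment in $U'$ requires that $\Omega_0$ fails, or $N\geq2$, or a jump size lies within $\kappa\rho$ of $U'$. So $\EE_xg^2\leq C\Delta m_g$ for all pairs. Define
\[
G_{U,g}(\theta)=\frac1{T|U|m_g}\sum_{i=1}^n\one_U(X_{t_{i-1}})\big\{g(X_{t_i}-X_{t_{i-1}})-\EE^\theta_{X_{t_{i-1}}}g(D)\big\}.
\]
By \eqref{occ} and $\bar K^3/T\to0$, with probability tending to one every $U$ is visited between $cn|U|$ and $Cn|U|$ times. We work on this event. At the true $\theta$, the sum is a martingale with increments bounded by $2$ and predictable variance at most $CT|U|m_g$. By Freedman's inequality \cite{freedman}, the probability that $|G_{U,g}(\theta)|\geq r\log^{-1/4}T$ on this event is at most
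\[
2\exp\big(-cT|U|m_gr^2\log^{-1/2}T\big)\leq2\exp(-c\log^{3/2}T).
\]
Let $\tilde\theta$ be the first element of a sequence, dense in $\Theta$ for $|\cdot|_*$, at which $\max|G_{U,g}|<r\log^{-1/4}T$. Put $\tilde\theta=0$ if there is none. By continuity, such an element exists with probability tending to one.

We claim that for $h\in\Theta-\Theta$ with $\eta=|h|_0>r$, there are a pair $(U,g)$ and a sign such that
\begin{equation}\label{detect}
\pm\EE_x(gS_h^\jj)\geq c\Delta m_g\eta\qquad\text{for all }x\in U\text{ and at every point of }\Theta .
\end{equation}
Integrating \eqref{deriv} along the segment from $\theta$ to $\theta+h$ then gives $|G_{U,g}(\theta+h)-G_{U,g}(\theta)|\geq cr$. This excludes $\tilde\theta=\theta+h$ and proves the lemma.

Suppose first that $\|u_j\|_\infty=\eta$ for $j=1$ or $j=2$. By \eqref{interp}, $\pm u_j\geq\eta/2$ on some interval $U$, provided that $c_0$ is small. Also $|h|_*\leq C\eta$ and $\|e\|_\infty\leq C\bar K\eta$. For the trigonometric choices of $g$, the event $\{N\geq1\}$ contributes $O(\Delta^{3/2}\eta)$ to $\EE_x(gS^\jj_h)$. By \eqref{expand} and \eqref{normal}, this expectation equals
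\[
\Delta e^{-b(x)^2/2}u_1(x)\quad\text{for the sine},\qquad\Delta b(x)^2e^{-b(x)^2/2}u_2(x)\quad\text{for the cosine},
\]
up to an error $O(\Delta^{3/2}\bar K\eta)=o(\Delta\eta)$. This gives \eqref{detect}.

Suppose next that $\|v\|_\infty=\eta$. By \eqref{interp}, there is a square $U\times U'$ not touching $w=0$ such that $\pm v\geq\eta/2$ within distance $2\kappa\rho$ of it. For $x\in U$, the event $\Omega_0\cap\{N=1,D\in U'\}$ has probability at least $c\Delta|U'|$, and $\pm S^d\geq\eta/2$ on it. The rest of $\{D\in U'\}$ lies in $\Omega_0^c\cup\{N\geq2\}$, where $S^d$ contributes $O(\Delta^2\eta)$. By \eqref{bad}, $S^c$ contributes $O(\Delta^{3/2}\eta)$. Both errors are $o(\Delta|U'|\eta)$, so \eqref{detect} holds again.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:missing}}]
Let $L=L_h$ be the likelihood ratio in $\jj$. The density of $\Mi_{\theta+h}$ with respect to $\Mi_\theta$ is proportional to $L/\tilde L$, for any positive function $\tilde L$ of $(X_0,D)$. In $L^2$ of a probability measure, normalising a function to have norm one at most doubles its distance from $1$. Hence
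\[
\EE_x\He^2(\Mi_\theta,\Mi_{\theta+h})\leq4\EE_x\big((L/\tilde L)^{1/2}-1\big)^2 .
\]
Let $\tilde L=(q^{\theta+h}_\Delta/q_\Delta^\theta)(X_0,X_\Delta)$ if $|D|\leq\kappa\rho$, and $\tilde L=e^{v(X_0,D)}$ otherwise. By \eqref{dens}, $\log(L/\tilde L)=\psi_v+R$, where $R$ collects the factors $q$ and vanishes on $\Omega_1$. With $\eta=\Delta^{1/2}|h|_*$, Lemma~\ref{lem:sigma} gives
\[
|R|\leq C\eta\big(Z+\log(1/\Delta)\one_{\{|D|\leq\kappa\rho\}}\big).
\]
Since $(\psi_v+R)/2$ lies between $\psi_v$ and $R$,
\[
\big((L/\tilde L)^{1/2}-1\big)^2\leq(e^R-1)^2+(e^{\psi_v}-1)^2 .
\]
We bound the first term by $R^2e^{2|R|}$ and use \eqref{bad}. The event $\{|D|>\kappa\rho\}$ contributes at most $C\Delta\eta^2$ to its expectation. By H\"older's inequality, its complement contributes at most
\[
C\eta^2\Delta^{-C\eta}\log^2(1/\Delta)(\Delta\rho)^{9/10}\leq C\Delta\eta^2
\]
when $\eta$ is small. Next, $|\psi_v|\leq(N+1)\|v\|_\infty$. Separating $N\leq1$ from $N\geq2$, we get
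\[
\EE_x(e^{\psi_v}-1)^2\leq C\EE_x\psi_v^2+C\Delta^2\|v\|_\infty^2\leq C\EE_x\psi_v^2+C\Delta\eta^2 .
\]
Both claims now follow from Lemma~\ref{lem:psi}, since $\psi_v=\psi_{P_kv}+\psi_{v-P_kv}$.
\end{proof}

\appendix
\section{Auxiliary Results}\label{app}
\subsection{Inequalities}
The first lemma is \cite[Theorem 1.1]{zhai}.

\begin{lemma}\label{lem:zhai}
Let $\xi_1,\dots,\xi_m$ be independent, identically distributed, centred random vectors in $\RR^d$ with $\|\xi_j\|\leq B$. Their sum can be coupled with a centred Gaussian vector $\eta$ of the same covariance so that $\EE\|\sum_j\xi_j-\eta\|^2\leq25dB^2(1+\log m)^2$.\dqed
\end{lemma}

\begin{lemma}\label{lem:compare}
Let $I$ and $I'$ be nonnegative quadratic forms on a finite-dimensional space, and let $\hh$ be a subset of this space. Let $B_j$ be finitely many linear maps into Euclidean spaces of dimensions $d_j$. Suppose that $0\leq\epsilon_j\leq1/2$ and that, for all $h$,
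\[
\sum_j\|B_jh\|^2\leq I(h),\qquad|I'(h)-I(h)|\leq\sum_j\epsilon_j\|B_jh\|^2 .
\]
Then $\dist(\gs(I),\gs(I');\hh)^2\leq C\sum_j\epsilon_j^2\min\big(d_j,\sup_{h\in\hh}\|B_jh\|^2\big)$.\dqed
\end{lemma}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:compare}}]
Put $I_\pm(h)=I(h)\pm\sum_j\epsilon_j\|B_jh\|^2$. Both $I$ and $I'$ lie between $I_-$ and $I_+$, so the distance is at most $\delta(\gs(I_-),\gs(I_+))$. These two experiments have the common factor $\gs(I-\sum_j\|B_j\cdot\|^2)$. Apart from it, they consist of independent normal vectors with means $B_jh$ and covariance matrices $(1\pm\epsilon_j)^{-1}$ times the identity.

There are two ways to treat the $j$th vector. Leaving it unchanged gives the right mean, and a squared Hellinger error of at most $Cd_j\epsilon_j^2$. Multiplying it by $((1-\epsilon_j)/(1+\epsilon_j))^{1/2}$ gives the right covariance, and an error of at most $C\epsilon_j^2\|B_jh\|^2$. For each $j$, choose the one with the smaller bound over $\hh$.
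\end{proof}

For $f$ on $\TT$, put $f^\sharp(x)=\sup_{z\in\RR}|f(x+\Delta^{1/2}z)|/(1+|z|)$. Then
\begin{equation}\label{sharp}
\|f^\sharp\|^2\leq C\big(\|f\|^2+\Delta\|f'\|^2\big).
\end{equation}
Indeed, $f^\sharp(x)^2\leq C\sum_{l\in\mathbb Z}(1+|l|)^{-2}\sup_{U_l}|f|^2$, where $U_l=x+\Delta^{1/2}[l,l+1]$. Moreover, $\sup_{U_l}|f|^2\leq2\Delta^{-1/2}\int_{U_l}(|f|^2+\Delta|f'|^2)$. Integration over $x$ gives \eqref{sharp}.

\subsection{Expansion of the Likelihood}\label{app:exp}
Let $q_t=q_t^\theta$ be the transition density of the continuous diffusion with coefficients $a$ and $b$, killed at rate $\lambda$. With $\tau_0=0$ and $\tau_{N+1}=\Delta$, the $\jj$-data of one step have density
\begin{equation}\label{dens}
\prod_{j=0}^Nq_{\tau_{j+1}-\tau_j}(X_{\tau_j},X_{\tau_{j+1}-})\prod_{j=1}^N\varphi(X_{\tau_j-},w_j).
\end{equation}
Let $\phi_t$ be the centred normal density with variance $t$, and let $B$ be a standard Brownian bridge. The transformation $x\mapsto\int_0^xe^{-\beta}$ and Girsanov's theorem give, as in \cite{dacunha},
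\begin{equation}\label{q}
q_t(x,y)=\phi_t\Big(\int_x^ye^{-\beta}\Big)\exp\Big(\frac{\beta(x)-3\beta(y)}2+\int_x^y\alpha e^{-2\beta}\Big)\,\EE\exp\Big(-t\int_0^1V(\Gamma_z)\,dz\Big).
\end{equation}
Here $\Gamma_z$ is defined by $\int_x^{\Gamma_z}e^{-\beta}=z\int_x^ye^{-\beta}+t^{1/2}B_z$, and
\[
V=\tfrac12\alpha'-\alpha\beta'+\tfrac12\alpha^2e^{-2\beta}-\big(\tfrac14\beta''+\tfrac18\beta'^2\big)e^{2\beta}+\lambda .
\]
The function $V$ is bounded in $C^2$. Therefore, for $t\leq1$,
\begin{equation}\label{aronson}
ct^{-1/2}e^{-C(y-x)^2/t}\leq q_t(x,y)\leq Ct^{-1/2}e^{-c(y-x)^2/t}.
\end{equation}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:erg}}]
Since $\varphi\geq e^{-M}$, the jumps include a Poisson stream of rate $e^{-M}$ whose destinations are uniform on $\TT$. Coupling at the first such jump gives a unique invariant law $\pi$ and the exponential bound.

In the stationary regime, jumps arrive at $z$ with intensity $\int\varphi(x,z-x)\,\pi(dx)\in[e^{-M},e^M]$. Decomposing according to the last jump shows that $\pi$ has a density comparable to $\int_0^\infty\int_\RR q_t(z,y)\,dz\,dt$. By \eqref{aronson}, the inner integral lies between $c$ and $C$ for $t\leq1$. By periodicity it equals $\int_0^1\sum_{l\in\mathbb Z}q_t(z,y+l)\,dz$. For $t>1$ this is at most $Ce^{-c(t-1)}$, by the Markov property at time $t-1$ and $\lambda\geq e^{-M}$.
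\end{proof}

Put $Z=\sum_{j=0}^N\{1+(X_{\tau_{j+1}-}-X_{\tau_j})^2/(\tau_{j+1}-\tau_j)\}$, so that $Z\geq N+1$. Integrating \eqref{dens} with the help of \eqref{aronson} gives $\EE_x[e^{cZ};N=l]\leq C(C\Delta)^l/l!$. Hence
\begin{equation}\label{Zmom}
\EE_x[e^{cZ};N\geq l]\leq C\Delta^l,\qquad l=0,1,2 .
\end{equation}
Let $\Omega_0$ be the event that $|\int_0^ta(X_z)\,dz+\int_0^tb(X_z)\,dW_z|\leq\kappa\rho$ for all $t\leq\Delta$, and put $\Omega_1=\Omega_0\cap\{N=0\}$. By the exponential martingale inequality, we can fix the constant $\kappa$ so that $\PP_x(\Omega_0^c)\leq C\Delta^{10}$. On $\Omega_0\cap\{N=1,|D|\leq\kappa\rho\}$ we have $|w_1|\leq2\kappa\rho$. Together with \eqref{Zmom}, this gives
\begin{equation}\label{bad}
\EE_x[e^{cZ};\Omega_1^c]\leq C\Delta,\qquad\PP_x(\Omega_1^c,\ |D|\leq\kappa\rho)\leq C\Delta\rho .
\end{equation}

Let $\xi=D/(b(x)\Delta^{1/2})$. On $\{N=0\}$, the increment $D$ equals that of the continuous diffusion, which differs from $b(x)W_\Delta$ by $O(\Delta)$ in every $L^p$. Also $\PP_x(N\geq1)\leq C\Delta$. So for functions with $|f(z)|+|f'(z)|\leq C(1+|z|)^C$,
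\begin{equation}\label{normal}
\EE_x[f(\xi);N=0]=\int f\phi_1+O(\Delta^{1/2}).
\end{equation}

A dot denotes differentiation with respect to $\theta$ in the direction $h$. Put $\sigma_t=\dot q_t/q_t$. The derivative of the logarithm of \eqref{dens} is
\begin{equation}\label{score}
S_h^\jj=S^c+S^d,\qquad S^c=\sum_{j=0}^N\sigma_{\tau_{j+1}-\tau_j}(X_{\tau_j},X_{\tau_{j+1}-}),\qquad S^d=\sum_{j=1}^Nv(X_{\tau_j-},w_j).
\end{equation}
Furthermore,
\begin{equation}\label{Vdot}
\dot V=\sum_{j=0}^1g_ju_1^{(j)}+\Delta^{1/2}\sum_{j=0}^2\tilde g_ju_2^{(j)}+\int_{-1/2}^{1/2}v(\cdot,w)\varphi(\cdot,w)\,dw,
\end{equation}
where the functions $g_j$ and $\tilde g_j$ depend only on $\theta$ and are bounded in $C^1$.

\begin{lemma}\label{lem:sigma}
For $\theta\in\Theta$, $t\leq\Delta$ and $z_t=1+(y-x)^2/t$,
\[
|\sigma_t(x,y)|\leq C\big(\Delta^{1/2}\|u\|_\infty+\Delta\|\dot V\|_\infty\big)z_t\leq C\Delta^{1/2}|h|_*z_t,\qquad|\dot\sigma_t(x,y)|\leq C\Delta|h|_*^2z_t .
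\]
With $\xi=(y-x)/(b(x)\Delta^{1/2})$ and $e=u^\sharp+(u')^\sharp+\dot V^\sharp$,
\begin{equation}\label{expand}
\Big|\sigma_\Delta(x,y)-\Delta^{1/2}\Big(\frac{u_1(x)}{b(x)}\xi+u_2(x)(\xi^2-1)\Big)\Big|\leq C\Delta(1+\xi^4)e(x).
\end{equation}
\dqed
\end{lemma}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:sigma}}]
Put $A=\int_0^1V(\Gamma_z)\,dz$. Let $\tilde\EE$ refer to the law of the bridge reweighted in proportion to $e^{-tA}$; the weight is bounded. Differentiating \eqref{q} gives
\begin{equation}\label{sig}
\sigma_t(x,y)=\frac{h_\beta(x)-3h_\beta(y)}2+\frac1t\int_x^ye^{-\beta}\int_x^yh_\beta e^{-\beta}+\int_x^y(h_\alpha-2\alpha h_\beta)e^{-2\beta}-t\tilde\EE\dot A,
\end{equation}
where $\dot A=\int_0^1(\dot V(\Gamma_z)+V'(\Gamma_z)\dot\Gamma_z)\,dz$. Both $y$ and $\Gamma_z$ lie within $\varrho=C(|y-x|+t^{1/2}\max|B|)$ of $x$. Differentiating the equation for $\Gamma_z$ gives
\[
e^{-\beta(\Gamma_z)}\dot\Gamma_z=\int_x^{\Gamma_z}h_\beta e^{-\beta}-z\int_x^yh_\beta e^{-\beta}.
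\]
From this identity and its derivative,
\[
|\dot\Gamma_z|\leq C\varrho\sup_{|x'-x|\leq\varrho}|h_\beta(x')|,\qquad|\ddot\Gamma_z|\leq C(\varrho+\varrho^2)\|h_\beta\|_\infty^2 .
\]
The formula for $V$ yields
\[
\|\dot V\|_\infty\leq C\Delta^{-1/2}|h|_*,\qquad\|\dot V'\|_\infty\leq C\Delta^{-1}|h|_*,\qquad\|\ddot V\|_\infty\leq C|h|_*^2 .
\]
As $h_\beta=\Delta^{1/2}u_2$, the bounds on $\sigma_t$ follow.

The derivatives of the first three terms of \eqref{sig} are at most $C\Delta|h|_*^2z_t$ in absolute value. The derivative of the last term is $-t\tilde\EE\ddot A+t^2\tilde\EE(\dot A-\tilde\EE\dot A)^2$. Here $\ddot A$ is the integral of $\ddot V+2\dot V'\dot\Gamma+V''\dot\Gamma^2+V'\ddot\Gamma$. The estimates above give the same bound for this term.

For \eqref{expand}, take $t=\Delta$ and freeze all functions at $x$ in the first three terms of \eqref{sig}. Omitting the term with $\alpha h_\beta$, we obtain the main term of \eqref{expand}. The mean value theorem, together with $\sup_{|x'-x|\leq|y-x|}|f(x')|\leq C(1+|\xi|)f^\sharp(x)$, bounds the total error by $C\Delta(1+\xi^4)(u^\sharp+(u')^\sharp)(x)$. Finally, $\tilde\EE|\dot A|\leq C(1+\xi^2)(\dot V^\sharp+u^\sharp)(x)$.
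\end{proof}

The last lemma bounds the error made by reading the jumps from the large increments.

\begin{lemma}\label{lem:psi}
Let $\psi_v=\sum_{j=1}^Nv(X_{\tau_j-},w_j)-v(X_0,D)\one_{\{|D|>\kappa\rho\}}$. Then $\EE_x\psi_v^2\leq C\Delta\|v\|_\infty^2$. If $v$ is a trigonometric polynomial of degree at most $1/\rho$, then $\EE_\pi\psi_v^2\leq C\Delta Q(v)$.\dqed
\end{lemma}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:psi}}]
The variable $\psi_v$ vanishes on $\Omega_1$ and is bounded by $(N+1)\|v\|_\infty$. So the first claim follows from \eqref{bad}.

Let $v$ have degree at most $1/\rho$. The Cauchy--Schwarz inequality for its Fourier series gives $\|v\|_\infty^2\leq C\log(1/\Delta)\|v\|_{1,2}^2$. The event $\Omega_0^c\cup\{N\geq2\}$ therefore contributes at most $C\Delta^2\|v\|_\infty^2\leq C\Delta\rho^2\|v\|_{1,2}^2$.

On $\Omega_0\cap\{N=1\}$, the points $(X_{\tau_1-},w_1)$ and $(X_0,D)$ differ by at most $\kappa\rho$ in each coordinate. By Taylor's expansion, $|\psi_v|\leq f(X_{\tau_1-},w_1)$ on this event, where
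\[
f=\sum_{|l|\geq1}\frac{(\kappa\rho)^{|l|}}{l!}|\partial^lv|+|v|\one_{\{|w|\leq2\kappa\rho\}}
\]
and $l$ ranges over multi-indices. By the compensation formula and the boundedness of $\pi\varphi$, this event contributes at most $C\Delta\|f\|^2$. By Bernstein's inequality, the series has $L^2$-norm at most $C\rho\|\nabla v\|$. Finally, $|v(x,w)-v(x,0)|^2\leq|w|\int|\partial_wv(x,w')|^2\,dw'$, so
\[
\int_\TT\int_{|w|\leq2\kappa\rho}v^2\,dw\,dx\leq C\rho\|v(\cdot,0)\|^2+C\rho^2\|\nabla v\|^2 .
\]
Thus $\|f\|^2\leq CQ(v)$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{amorino} Amorino, C. and Gloter, A. (2021). Joint estimation for volatility and drift parameters of ergodic jump diffusion processes via contrast function. \emph{Stat. Inference Stoch. Process.}, 24:61--148.
\bibitem{bandi} Bandi, F. M. and Nguyen, T. H. (2003). On the functional estimation of jump-diffusion models. \emph{J. Econometrics}, 116:293--328.
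\bibitem{brownlow} Brown, L. D. and Low, M. G. (1996). Asymptotic equivalence of nonparametric regression and white noise. \emph{Ann. Statist.}, 24:2384--2398.
\bibitem{dacunha} Dacunha-Castelle, D. and Florens-Zmirou, D. (1986). Estimation of the coefficients of a diffusion from discrete observations. \emph{Stochastics}, 19:263--284.
\bibitem{dalalyan} Dalalyan, A. and Rei\ss, M. (2006). Asymptotic statistical equivalence for scalar ergodic diffusions. \emph{Probab. Theory Related Fields}, 134:248--282.
\bibitem{freedman} Freedman, D. A. (1975). On tail probabilities for martingales. \emph{Ann. Probab.}, 3:100--118.
\bibitem{genon} Genon-Catalot, V. and Lar\'edo, C. (2014). Asymptotic equivalence of nonparametric diffusion and Euler scheme experiments. \emph{Ann. Statist.}, 42:1145--1165.
\bibitem{gloter} Gloter, A., Loukianova, D., and Mai, H. (2018). Jump filtering and efficient drift estimation for L\'evy-driven SDEs. \emph{Ann. Statist.}, 46:1445--1480.
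\bibitem{gobet} Gobet, E. (2002). LAN property for ergodic diffusions with discrete observations. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 38:711--737.
\bibitem{grama} Grama, I. G. and Neumann, M. H. (2006). Asymptotic equivalence of nonparametric autoregression and nonparametric regression. \emph{Ann. Statist.}, 34:1701--1732.
\bibitem{hall} Hall, P. and Heyde, C. C. (1980). \emph{Martingale Limit Theory and Its Application}. Academic Press.
\bibitem{jahn} Jahn, P., Berg, R. W., Hounsgaard, J., and Ditlevsen, S. (2011). Motoneuron membrane potentials follow a time inhomogeneous jump diffusion process. \emph{J. Comput. Neurosci.}, 31:563--579.
\bibitem{js} Jakobsen, N. M. and S\o rensen, M. (2019). Estimating functions for jump-diffusions. \emph{Stochastic Process. Appl.}, 129:3282--3318. arXiv:1709.00232.
\bibitem{lecam74} Le Cam, L. (1974). On the information contained in additional observations. \emph{Ann. Statist.}, 2:630--649.
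\bibitem{lecam86} Le Cam, L. (1986). \emph{Asymptotic Methods in Statistical Decision Theory}. Springer.
\bibitem{lecamyang} Le Cam, L. and Yang, G. L. (1988). On the preservation of local asymptotic normality under information loss. \emph{Ann. Statist.}, 16:483--520.
\bibitem{mancini} Mancini, C. (2009). Non-parametric threshold estimation for models with stochastic diffusion coefficient and jumps. \emph{Scand. J. Stat.}, 36:270--296.
\bibitem{mariucci1} Mariucci, E. (2015). Asymptotic equivalence for inhomogeneous jump diffusion processes and white noise. \emph{ESAIM Probab. Stat.}, 19:560--577. arXiv:1405.0480.
\bibitem{mariucci2} Mariucci, E. (2016). Asymptotic equivalence for pure jump L\'evy processes with unknown L\'evy density and Gaussian white noise. \emph{Stochastic Process. Appl.}, 126:503--541. arXiv:1503.04530.
\bibitem{merton} Merton, R. C. (1976). Option pricing when underlying stock returns are discontinuous. \emph{J. Financ. Econ.}, 3:125--144.
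\bibitem{nussbaum} Nussbaum, M. (1996). Asymptotic equivalence of density estimation and Gaussian white noise. \emph{Ann. Statist.}, 24:2399--2430.
\bibitem{ogiharauehara} Ogihara, T. and Uehara, Y. (2021). Local asymptotic mixed normality via transition density approximation and an application to ergodic jump-diffusion processes. arXiv:2105.00284.
\bibitem{ogiharayoshida} Ogihara, T. and Yoshida, N. (2011). Quasi-likelihood analysis for the stochastic differential equation with jumps. \emph{Stat. Inference Stoch. Process.}, 14:189--229.
\bibitem{schmisser} Schmisser, \'E. (2014). Non-parametric adaptive estimation of the drift for a jump diffusion process. \emph{Stochastic Process. Appl.}, 124:883--914.
\bibitem{shimizu} Shimizu, Y. and Yoshida, N. (2006). Estimation of parameters for diffusion processes with jumps from discrete observations. \emph{Stat. Inference Stoch. Process.}, 9:227--277.
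\bibitem{yatracos} Yatracos, Y. G. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. \emph{Ann. Statist.}, 13:768--774.
\bibitem{zhai} Zhai, A. (2018). A high-dimensional CLT in $\mathcal W_2$ distance with near optimal convergence rate. \emph{Probab. Theory Related Fields}, 170:821--845. arXiv:1602.05565.
\end{thebibliography}
\end{document}
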